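# Approximating the Labeling Trick with Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeling trick makes message-passing neural networks (MPNNs) expressive link predictors, but it needs a new forward pass for every candidate link. Scalable alternatives store one embedding per node, and their approximation guarantees cover only selected statistics, such as common-neighbor counts. We show that every Lipschitz labeling-trick MPNN with linear aggregation can itself be approximated from node embeddings, and we determine how large these must be. Error is measured relative to the influence of the labels, which for common neighbors is essentially the degree. At fixed depth and width, $\widetilde O(\varepsilon^{-2})$ numbers per node give relative error $\varepsilon$, for links and for larger node sets. All embeddings are computed together in near-linear time. If the decoder must be a dot product, the optimal dimension is instead $\exp(\widetilde\Theta(1/\varepsilon))$, independently of the graph's size and degrees. Both bounds are tight up to logarithmic factors, which in the second case lie in the exponent.

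## 1 Introduction

Link prediction is central to recommendation and knowledge-graph completion. A standard MPNN that embeds the two endpoints separately cannot even count their common neighbors. The *labeling trick* (Zhang and Chen, 2018; Zhang et al., 2021) repairs this by marking the endpoints before messages are passed. Marking also drives source-conditioned link predictors (Zhu et al., 2021) and node-marking subgraph networks (You et al., 2021). Its price is one forward pass per marked set.

Much work seeks to avoid this price. Srinivasan and Ribeiro (2020) showed that random node embeddings can in principle represent node sets. Quantitative guarantees are known for counts of common neighbors, distance labels, and walks (Chamberlain et al., 2023; Dong et al., 2024). These methods replace the labeled network by a different, cheaper model. To our knowledge, it has remained open whether the labeled network itself, in which the marks interact nonlinearly in every layer, can be evaluated from short node embeddings. The question is an instance of the trade-off between expressivity and cost raised by Morris et al. (2024, Challenge II.5). Appendix A reviews related work.

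**Present work** We answer this question for linear aggregations, including sum, mean, and symmetric normalization.

1. We construct embeddings of size $\widetilde O(\varepsilon^{-2})$ from one unlabeled forward pass and one randomized backward pass (Theorem 3). The marked set and its labels may be chosen at query time.
2. We show that $\Omega(\varepsilon^{-2})$ bits are necessary, even for encoders with unlimited computation (Theorem 5).
3. We prove that dot-product decoders suffice in dimension $\exp(\widetilde O(1/\varepsilon))$ on all graphs (Theorem 6).
4. We exhibit a one-layer ReLU model for which they need dimension $\exp(\Omega(1/\varepsilon))$ (Theorem 7).

*Thus, up to logarithmic factors, a whole labeled network is as cheap to sketch as a common-neighbor count, provided that the decoder may be nonlinear.*

## 2 Background

Let $G$ be a graph with node set $V$, $n$ nodes, $m$ edges, and features $x_z\in\mathbb R^d$. Vector norms are Euclidean, and matrix norms are operator norms unless stated otherwise.

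### 2.1 MPNNs with the labeling trick

A *labeling* of $T\subseteq V$ assigns a vector $\lambda_z$ of norm at most one to each $z\in T$, and zero to all other nodes. An $L$-layer model computes

$$h^{(0)}_z=x_z+\lambda_z,\qquad h^{(t)}_z=\varphi_t\Big(W_t^{(1)}h_z^{(t-1)}+W_t^{(2)}\sum_{w\in N(z)}S_{zw}h_w^{(t-1)}\Big),$$

and outputs the score

$$s(\lambda)=\varphi_{L+1}\Big(\sum_{z\in V}h^{(L)}_z\Big)\in\mathbb R .$$

States lie in $\mathbb R^d$, each $\varphi_t$ is $1$-Lipschitz, and the weight matrices have norm at most one. Other constants are handled by rescaling the states, which rescales the score. The matrix $S$ is positive on edges and zero elsewhere. Sum, mean, and symmetric aggregation use $S_{zw}=1$, $1/\deg z$, and $1/\sqrt{\deg z\deg w}$, respectively.

**Link scores** Fix one label for the first endpoint and one for the second, and write $s(u,v)$ for the resulting score. Equal labels give the zero-one labeling trick. When states are bounded, a readout at the endpoints alone is also covered, since an extra Lipschitz layer can zero out unmarked nodes.

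### 2.2 Embedding schemes

A *scheme* for a model consists of a randomized encoder and a decoder. The encoder sees the graph and assigns an embedding to each node. The decoder knows the model but not the graph, and computes an estimate $\hat s(u,v)$ from the embeddings of $u$ and $v$. In a *dot-product scheme* of dimension $R$, each node receives $P_u,Q_u\in\mathbb R^R$, and $\hat s(u,v)=\langle P_u,Q_v\rangle$.

## 3 Walks and influence

We view the model as a circuit. Its *gates* are the pairs $(t,z)$ with $0\le t\le L$, together with an output gate $o$ in layer $L+1$. Each child $c$ of a gate $g$ has a matrix $A_{gc}$ and a weight $\omega_{gc}\ge\|A_{gc}\|$.

- The gate $(t,z)$, for $t\ge1$, has the child $(t-1,z)$, with matrix $W_t^{(1)}$ and weight $1$.
- It also has the children $(t-1,w)$ for $w\in N(z)$, with matrix $S_{zw}W_t^{(2)}$ and weight $S_{zw}$.
- The children of $o$ are all gates $(L,z)$, with the identity matrix and weight $1$.

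A gate $g$ in layer $t\ge1$ has *pre-activation* $y_g=\sum_cA_{gc}h_c$ and state $h_g=\varphi_t(y_g)$.

A *walk* is a sequence of gates, each a child of the next. Its weight is the product of the weights along it. Let $a_g(u)$ be the total weight of the walks from $(0,u)$ to $g$, so that $a_g(u)=\sum_c\omega_{gc}a_c(u)$ above layer $0$. The *influence* of $u$ is

$$I(u):=a_o(u)=\sum_{l=0}^L\binom Ll\sum_{z\in V}(S^l)_{zu}.$$

For a set $T$, define $a_g(T)$ and $I(T)$ by summing over its nodes.

Under sum aggregation, $I(u)$ is the cost of the identity matching in the weighted unrolling distance of Vasileiou et al. (2025), taken between the graph with and without a unit label at $u$. The next lemma is their Lipschitz argument for this matching; see also Chuang and Jegelka (2022).

**Lemma 1.** Changing the input at each node of $T$ by a vector of norm at most one changes $y_g$ and $h_g$ by at most $a_g(T)$.

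Ignoring the labels therefore causes error at most $I(T)$. We ask for an $\varepsilon$-fraction of this error.

**Definition 2.** A scheme is *$\varepsilon$-accurate* if, on every graph and for all $u\neq v$,

$$\mathbb E\big(\hat s(u,v)-s(u,v)\big)^2\le\varepsilon^2\big(I(u)+I(v)\big)^2 .$$

For one layer of sum aggregation, $I(u)=\deg u+1$, which is the usual error scale of common-neighbor sketches. For mean aggregation on regular graphs, $I(u)=2^L$, whatever the degree.

## 4 General decoders

**Encoder** Give every gate $g\ne o$ an independent random rank $r_g\in\{0,\dots,\ell\}$ with $\Pr(r_g\ge i)=2^{-i}$ for $0\le i\le\ell$, where

$$\ell:=\lceil2(L+1)\log_2(\Delta+1)\rceil$$

and $\Delta$ bounds the degrees. The *priority* of a walk $(g_0,\dots,g_t)$ is its weight times $2^{r_{g_0}+\dots+r_{g_{t-1}}}$. Priorities multiply when walks are concatenated.

We compute a list of walks at each gate by passing messages backward. The list of $o$ contains only the trivial walk. Every other gate prepends itself to the walks in its parents' lists and keeps the $k$ of highest priority.

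The embedding of $u$ consists of $I(u)$ and the list of $(0,u)$. Each walk carries the names, weights, ranks, and unlabeled pre-activations along it. No labeled forward pass is performed.

**Theorem 3.** Let $\varepsilon,\delta\in(0,1/2)$ and $\Delta\ge2$. Suppose that all degrees are at most $\Delta$ and that $S_{zw}\in[1/\Delta,1]$ on edges. Take $O(\log(1/\delta))$ independent copies of the above embedding, with a suitable

$$k\le\varepsilon^{-2}(C\log\Delta)^{2L+2},$$

where $C$ is an absolute constant. There is a decoder with the following property. For every nonempty $T$ with $|T|\le\Delta$ and every labeling $\lambda$ of $T$, it computes from $\lambda$ and the embeddings of $T$ an estimate satisfying

$$\Pr\big(|\hat s-s(\lambda)|>\varepsilon I(T)\big)\le\delta .$$

Its error never exceeds $2I(T)$. Encoding all nodes takes one unlabeled forward pass and $O(Ld(n+m)k\log(1/\delta))$ further operations. Decoding takes $|T|\,k\log(1/\delta)\operatorname{poly}(L,\log\Delta)$ single-node updates.

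For the three standard aggregations, $\Delta=n$ covers all graphs and all sets. Choosing $\delta=\varepsilon^2$ gives a $\sqrt5\,\varepsilon$-accurate scheme. Logarithmic precision suffices at fixed depth; see Appendix B.

The theorem also approximates all $n$ passes of a node-marking network at once, which directly take $O(n(n+m))$ time.

**Corollary 4.** Fix a model with mean aggregation and fix its labels. In time $(n+m)\varepsilon^{-2}\operatorname{polylog}n$, with probability at least $1-1/n$, one can estimate all $n$ scores with a single marked node, with average absolute error at most $\varepsilon$. On regular graphs, the same embeddings give every link score to within $\varepsilon$.

The dependence on $\varepsilon$ is optimal. This is known for summaries of individual sets (Pagh et al., 2014). We include a short proof because our encoders see the whole graph.

**Theorem 5.** There is a one-layer model of width two with sum aggregation for which every $\varepsilon$-accurate scheme needs embeddings of $\Omega(\varepsilon^{-2})$ bits, already on graphs with $O(\varepsilon^{-2})$ nodes.

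## 5 Dot-product decoders

Retrieval systems often require dot products, which permit fast nearest-neighbor search. For these, the required dimension is bounded independently of the graph.

**Theorem 6.** For every model and $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-accurate dot-product scheme of dimension at most

$$\exp\!\big(C_{d,L}\,\varepsilon^{-1}\log^{L+1}(1/\varepsilon)\big),$$

where $C_{d,L}$ depends only on width and depth.

Replacing each nonlinearity by a polynomial would multiply the exponent by roughly $1/\varepsilon$ per layer. Our proof splits each input into accuracy scales and uses a different degree for each, so a layer costs only a logarithm. The remaining factor $1/\varepsilon$ is necessary.

**Theorem 7.** There is a one-layer ReLU model of width two with sum aggregation for which, for all sufficiently small $\varepsilon$, every $\varepsilon$-accurate dot-product scheme has dimension $\exp(\Omega(1/\varepsilon))$. This holds on a graph with $n=\exp(\Theta(1/\varepsilon))$ nodes.

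On this graph, dot products need dimension $n^{\Omega(1)}$, while Theorem 3 uses $\operatorname{polylog}n$ numbers per node.

## 6 Limitations and outlook

Influence is a worst-case Lipschitz bound, and it may greatly exceed the actual effect of a label in a trained network. Our bounds grow at least exponentially with depth, and we do not determine the exact logarithmic factors. Theorem 6 is an existence result with no claim about encoding time. We do not cover attention, max aggregation, or query-dependent graph edits such as removing the target link. Distance labels must be computed by extra layers, which increases the influence.

*Two questions remain:* whether the exponential dependence on depth is necessary, and whether a near-linear-time encoder can avoid the factors $\log\Delta$ in the number of stored walks.

## 7 Conclusion

We determined, up to logarithmic factors, the embedding size needed to approximate labeling-trick MPNNs at fixed depth and width. General decoders need about $\varepsilon^{-2}$ numbers per node, whereas dot products need a dimension exponential in $1/\varepsilon$. *At this error scale, all labeled forward passes can be replaced by one shared computation of near-linear cost.*

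## A Related work

**Scalable link prediction** The closest guarantees are those of Chamberlain et al. (2023), who sketch counts of distance labels, and Dong et al. (2024), who estimate common-neighbor and walk counts by propagating random vectors. Random features also approximate spectral kernels between nodes (de Bassompierre et al., 2026). Yin et al. (2022) store walks at each node and join them at query time, as we do, but train a separate model on them. Sato et al. (2022) approximate a node's state by sampling neighbors, with access to the graph at query time.

**Sampling** Our decoder combines recursive precision sampling (Andoni et al., 2010, 2011) with the randomized telescoping estimator of Rhee and Glynn (2015). Syed and Wang (2023) use multilevel estimators for nested expectations. Propagating the items of best random rank through a graph goes back to Cohen (1997). The additional point here is that one multiplicative priority on walks supports the entire nonlinear recursion, for every labeling, and can be optimized for all starting nodes at once.

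**Dot products** We use the factorization norm (Linial and Shraibman, 2009) and its conversion to low rank by random projection (Lee and Shraibman, 2009). The exponent $1/\varepsilon$ parallels quantum multilevel estimation (Blanchet et al., 2025). Theorem 7 applies the pattern matrix method of Sherstov (2011); see also Razborov (2003). Weller et al. (2025) study other dimension limits of embedding-based retrieval.

## B Deferred proofs from Sections 3 and 4

*Proof of Lemma 1.* At $g=(0,z)$, the change is at most $\mathbf 1[z\in T]=a_g(T)$. In higher layers, induction bounds the change of $y_g$ by $\sum_c\omega_{gc}a_c(T)=a_g(T)$, and $\varphi_t$ is $1$-Lipschitz. ∎

### B.1 The decoder

Assume the setting of Theorem 3 and fix $T$ and $\lambda$. Write $a_g=a_g(T)$, let $y_g$ be the unlabeled pre-activation, and let $\mu_g=h_g(\lambda)-h_g(0)$. For $g$ in layer $t\ge1$, put

$$F_g(y):=\varphi_t(y_g+y)-\varphi_t(y_g).$$

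Then $F_g$ is $1$-Lipschitz, $F_g(0)=0$, and $\mu_g=F_g(\sum_cA_{gc}\mu_c)$.

For a threshold $\theta>0$, define $\hat\mu_{(0,z)}(\theta):=\lambda_z\mathbf 1[\theta\le1]$. In higher layers, define

$$\hat\mu_g(\theta):=F_g\Big(\sum_cA_{gc}\,Z_c(\theta/\omega_{gc})\Big),$$

$$Z_c(\theta):=\hat\mu_c(\theta)+\sum_{i=1}^{r_c}2^i\big(\hat\mu_c(2^{-i}\theta)-\hat\mu_c(2^{1-i}\theta)\big).$$

A walk *from $T$* is one starting at $(0,u)$ for some $u\in T$.

**Lemma 8.** The value $\hat\mu_g(\theta)$ can be computed from $\lambda$ and the walks from $T$ to $g$ of priority at least $\theta$, with the data they carry. It is zero if there is no such walk.

*Proof.* In layer $0$ this holds because the trivial walk has priority $1$. In higher layers, $Z_c(\theta/\omega_{gc})$ uses only thresholds of at least $2^{-r_c}\theta/\omega_{gc}$. A walk to $c$ has at least this priority exactly when its extension to $g$ has priority at least $\theta$. By induction, the given walks through $c$ determine $Z_c(\theta/\omega_{gc})$, and it vanishes if there are none. Finally, $F_g(0)=0$. ∎

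**Lemma 9.** Let $g$ be in layer $t$, let $j\in\{0,\dots,\ell\}$, and let $\theta\le2^j\Delta^{-t}$. Then

$$\mathbb E\|\hat\mu_g(\theta)-\mu_g\|^2\le\binom{j+t}{t}\theta\,a_g .$$

If $j=0$, then $\hat\mu_g(\theta)=\mu_g$.

*Proof.* In layer $0$, the squared error is $\|\lambda_z\|^2\mathbf 1[\theta>1]\le\theta a_g$, and it vanishes for $j=0$.

Let $t\ge1$. For a child $c$, put $\theta_c=\theta/\omega_{gc}\le2^j\Delta^{-(t-1)}$ and

$$e_{c,i}=\hat\mu_c(2^{-i}\theta_c)-\mu_c,\qquad M_{c,i}=2^i\,\mathbf 1[r_c\ge i].$$

By induction, $e_{c,i}=0$ for $i\ge j$, and for $i<j$,

$$\mathbb E\|e_{c,i}\|^2\le\binom{j-i+t-1}{t-1}2^{-i}\theta_ca_c .$$

Summation by parts gives

$$Z_c(\theta_c)-\mu_c=\sum_{i=0}^{j-1}(M_{c,i}-M_{c,i+1})\,e_{c,i}.$$

This sum is empty for $j=0$, which proves the last assertion.

For $i,i'\le\ell$, we have $\mathbb EM_{c,i}=1$ and $\mathbb EM_{c,i}M_{c,i'}=2^{\min(i,i')}$. Hence the differences $M_{c,i}-M_{c,i+1}$ have mean zero and variance $2^i$, and they are uncorrelated over all pairs $(c,i)$. They depend on the ranks in layer $t-1$, whereas all the errors $e_{c,i}$ depend only on lower layers. Conditioning on the lower layers and using that $F_g$ is $1$-Lipschitz, we get

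$$\begin{aligned}\mathbb E\|\hat\mu_g(\theta)-\mu_g\|^2&\le\sum_c\omega_{gc}^2\sum_{i<j}2^i\,\mathbb E\|e_{c,i}\|^2\\&\le\theta\sum_c\omega_{gc}a_c\sum_{i<j}\binom{j-i+t-1}{t-1}\le\binom{j+t}t\theta a_g .\qquad∎\end{aligned}$$

*Proof of Theorem 3.* Set

$$D=L+1,\qquad B=\binom{\ell+D}{D},\qquad k=\lceil64B^2/\varepsilon^2\rceil,\qquad\tau=\frac{\varepsilon^2I(T)}{8B}.$$

Since $B\le(e(1+\ell/D))^D$, the value $k$ obeys the stated bound.

**Accuracy** Weights are at most one, and each gate has at most $\Delta+1$ parents. Hence

$$\tau\le I(T)\le|T|(\Delta+1)^L\le(\Delta+1)^D\le2^\ell\Delta^{-D}.$$

Lemma 9 gives $\mathbb E|\hat\mu_o(\tau)-\mu_o|^2\le\varepsilon^2I(T)^2/8$. So the error exceeds $\varepsilon I(T)$ with probability at most $1/8$.

**Number of walks** Call a walk from $T$ to $o$ *heavy* if its priority is at least $\tau$. A walk of weight $\omega$ is heavy exactly when its $D$ ranks sum to at least $q=\max\{0,\lceil\log_2(\tau/\omega)\rceil\}$. Here $q\le\ell$, because $\omega\ge\Delta^{-D}$.

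In that event, the ranks dominate some tuple of $D$ nonnegative integers with sum $q$. A union bound shows that the walk is heavy with probability at most

$$\binom{q+D-1}{D-1}2^{-q}\le\frac{B\omega}{\tau}.$$

The expected number of heavy walks is therefore at most $BI(T)/\tau=8B^2/\varepsilon^2$. With probability at least $7/8$, there are at most $k$.

In this case, every heavy walk is stored. Otherwise, a suffix of some heavy walk was discarded in favor of $k$ other suffixes of no smaller priority. Substituting these would give $k+1$ heavy walks in total.

**Decoding** The decoder computes $\tau$ from the stored influences and $s(0)$ from the stored $y_o$. It evaluates $s(0)+\hat\mu_o(\tau)$ on the stored heavy walks, as in Lemma 8. With probability at least $3/4$, the result is within $\varepsilon I(T)$ of $s(\lambda)$. The median over $O(\log(1/\delta))$ copies fails with probability at most $\delta$. We clip it to $[s(0)-I(T),\,s(0)+I(T)]$, an interval that contains $s(\lambda)$ by Lemma 1.

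**Running time** Represent each walk by its priority and a pointer to its suffix. With linear-time selection, a layer of the backward pass costs $O((n+m)k)$ per copy, and writing out the embeddings costs $O(nkLd)$. One linear backward pass computes all influences. In the decoder, merging common suffixes gives a tree with at most $|T|kD+1$ nodes. Each is evaluated at no more than $D\ell+1$ thresholds, and each $Z_c$ has at most $\ell+1$ terms. ∎

**Precision** For the standard aggregations, weights are determined by integer degrees. Rounding $I(u)$ up to a power of two changes only constants. Suppose that pre-activations are stored with error $\rho$ and that there are at most $k$ heavy walks. The resulting error $E_t$ in layer $t$ satisfies $E_0=0$ and $E_t\le2\rho+k2^{\ell+2}E_{t-1}$. Thus $O(L^2\log\Delta+L\log k+\log d)$ fractional bits keep the added error below $\varepsilon\le\varepsilon I(T)$.

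*Proof of Corollary 4.* The rows of $S$ sum to at most one, so $\sum_uI(u)\le2^Ln$. On regular graphs the columns do too, so $I(u)\le2^L$ for all $u$. Apply Theorem 3 with accuracy $2^{-L-1}\varepsilon$, $\Delta=n$, and $\delta=n^{-3}$. Take a union bound over the $n^2$ nodes and ordered pairs. ∎

### B.2 The lower bound

Both lower bounds use zero features, $L=1$, $W^{(1)}_1=0$, $W^{(2)}_1=\mathrm{Id}$, and the two standard basis vectors as labels. The pre-activation at $z$ is then $(\mathbf 1[z\in N(u)],\mathbf 1[z\in N(v)])$.

*Proof of Theorem 5.* Take $\varphi_1(y)=(\min(y_1,y_2),0)$ and $\varphi_2(y)=y_1$, so that $s(u,v)=|N(u)\cap N(v)|$. For small $\varepsilon$, let $q$ be the largest power of two not exceeding $1/(640\varepsilon^2)$. Let $H$ be a $q\times q$ Hadamard matrix, and let $X$ be a uniformly random $q\times q$ sign matrix.

Create middle nodes $(i,\pm1)$ and nodes $u_i,v_i$ for $i\in[q]$. Join $u_a$ to all $(i,X_{ai})$ and $v_b$ to all $(i,H_{bi})$. Then

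$$2s(u_a,v_b)-q=(XH^\top)_{ab},\qquad I(u_a)+I(v_b)\le4q .$$

Let $\hat Y_{ab}=2\hat s(u_a,v_b)-q$ and $\hat X=\hat YH/q$. Since $H/\sqrt q$ is orthogonal,

$$\mathbb E\|\hat X-X\|_F^2\le\frac4q\cdot q^2\cdot16\varepsilon^2q^2\le\frac{q^2}{10}.$$

So the signs of $\hat X$ recover at least $9/10$ of the entries of $X$ in expectation. By Fano's inequality and concavity of the binary entropy $H_2$, the embeddings of these $2q$ nodes carry at least $q^2(1-H_2(0.1))\ge q^2/2$ bits about $X$. Their length is therefore at least $q/4$. ∎

## C Deferred proofs from Section 5

In this appendix, $C$ denotes constants that depend only on $d$ and $L$ and may change between occurrences.

### C.1 Factorizations and Lipschitz maps

For a complex matrix $M$, let $\gamma(M)$ be the least value of $\max_u\|P_u\|\max_v\|Q_v\|$ over factorizations $M(u,v)=\sum_iP_u(i)Q_v(i)$. This is a norm. It is submultiplicative for entrywise products, as tensoring the factors shows. The real part of $M$ has a real factorization of no larger value.

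For a matrix with entries in $\mathbb R^d$, put $\gamma(M)=\max_{\|\xi\|=1}\gamma(\langle\xi,M\rangle)$. Applying a linear contraction to the entries does not increase this value.

If $\sum_c\alpha_c(u)^2\le1$ and $\sum_c\beta_c(v)^2\le1$ for all $u$ and $v$, then

$$\gamma\Big(\sum_c\alpha_c(u)\beta_c(v)M_c(u,v)\Big)\le\max_c\gamma(M_c).\tag{1}$$

To see this, scale the two factors of each $M_c$ to equal maximum norm, and concatenate them with weights $\alpha_c(u)$ and $\beta_c(v)$.

We call $M$ *$(K,t)$-tame* if, for every integer $j\ge0$, some $M_j$ satisfies

$$\max_{u,v}\|M(u,v)-M_j(u,v)\|\le2^{-j},\qquad\gamma(M_j)\le\exp\big(K(j+1)^t2^j\big).$$

**Lemma 10.** Let $K\ge1$ and $0\le t\le L$. Let $M$ be $(K,t)$-tame with entries of norm at most $2$. If $f\colon\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz and $\|f(0)\|\le2$, then the entrywise image $f(M)$ is $(CK,t+1)$-tame.

*Proof.* Fix $j$ and put $\eta=2^{-j}$. Extend $f$ from $[-3,3]^d$ to a periodic $1$-Lipschitz function by reflection. Convolution with a product of Jackson kernels of degree $O(1/\eta)$ gives a trigonometric polynomial $\sum_\xi c_\xi e^{\mathrm i\langle\xi,y\rangle}$ within $\eta/4$ of $f$ on this cube. It has $O(\eta^{-d})$ bounded coefficients, so

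$$\|\xi\|\le C2^j,\qquad\Lambda:=\sum_\xi\|c_\xi\|\le C2^{jd}.$$

Put $D_0=M_0$ and $D_l=M_l-M_{l-1}$ for $l\ge1$. The entries of $D_l$ have norm at most $3\cdot2^{-l}$, and $\gamma(D_l)\le2\exp(K(l+1)^t2^l)$. Entrywise,

$$e^{\mathrm i\langle\xi,M_{j+2}\rangle}=\prod_{l=0}^{j+2}e^{\mathrm i\langle\xi,D_l\rangle}.$$

Replace the $l$-th factor by its Taylor polynomial of degree $n_l=\lceil C'(2^{j-l}+j+1)\rceil$, and call the resulting product $E_\xi$.

For real $x$, the degree-$p$ Taylor remainder of $e^{\mathrm ix}$ is at most $|x|^{p+1}/(p+1)!$. This is at most $2^{-p}$ when $p\ge2e|x|$. In the $l$-th factor, $|x|\le C2^{j-l}$. For large $C'$, each factor therefore has error at most $2^{-C'(j+1)}$. The exact factors have modulus one, so the product has error at most $2(j+3)2^{-C'(j+1)}$. Enlarging $C'$ makes this at most $\eta/(2\Lambda)$.

Also, $f(M_{j+2})$ is within $\eta/4$ of $f(M)$. Hence $\operatorname{Re}\sum_\xi c_\xi E_\xi$ is within $\eta$ of $f(M)$.

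It remains to bound its norm. The degree-$p$ Taylor polynomial of $e^{\mathrm iX}$ has $\gamma$-norm at most $e\max(1,\gamma(X))^p$. Submultiplicativity gives

$$\log\gamma(E_\xi)\le C\sum_{l=0}^{j+2}\big(2^{j-l}+j+1\big)\big(j+1+K(l+1)^t2^l\big)\le CK(j+1)^{t+1}2^j .$$

Summing over $\xi$ adds at most $\log\Lambda\le C(j+1)$ to the logarithm. ∎

### C.2 The interaction of two labels

Write $h_g(u,v)$ for the state with both labels, and use $\varnothing$ for an absent label. If $u=v$, the labels are added. We pad the scalar output to dimension $d$. Define

$$J_g(u,v)=h_g(u,v)-h_g(u,\varnothing)-h_g(\varnothing,v)+h_g(\varnothing,\varnothing).$$

Let $Y_g$ be the same expression for $y_g$, so that $Y_g=\sum_cA_{gc}J_c$. Pairing the four terms in either of two ways, Lemma 1 gives

$$\|J_g(u,v)\|,\ \|Y_g(u,v)\|\le2\min\{a_g(u),a_g(v)\}.\tag{2}$$

Let $\bar J_g$ and $\bar Y_g$ be these matrices divided entrywise by $\sqrt{a_g(u)a_g(v)}$, with $0/0=0$.

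**Lemma 11.** For every gate $g$ in layer $t$, the matrix $\bar J_g$ is $(C,t)$-tame.

*Proof.* In layer $0$, we have $J_g=0$. Let $t\ge1$ and assume the claim for the children of $g$.

**Aggregation** Put $\alpha_c(u)=\sqrt{\omega_{gc}a_c(u)/a_g(u)}$. Then $\sum_c\alpha_c(u)^2\le1$, and

$$\bar Y_g(u,v)=\sum_c\alpha_c(u)\alpha_c(v)\,\frac{A_{gc}}{\omega_{gc}}\,\bar J_c(u,v).$$

Replace each $\bar J_c$ by its approximation of accuracy $2^{-j}$. By Cauchy–Schwarz, the total error is at most $2^{-j}$. By (1), $\bar Y_g$ is therefore $(C,t-1)$-tame, regardless of the number of children.

**Nonlinearity** Let $y=y_g(\varnothing,\varnothing)$, $p_u=y_g(u,\varnothing)-y$, and $q_v=y_g(\varnothing,v)-y$. Then $\|p_u\|\le a_g(u)$, $\|q_v\|\le a_g(v)$, and $J_g=\Phi(p_u,q_v,Y_g)$, where

$$\Phi(p,q,Y)=\varphi_t(y+p+q+Y)-\varphi_t(y+p)-\varphi_t(y+q)+\varphi_t(y).$$

The map $\Phi$ is $1$-Lipschitz in $Y$ and $2$-Lipschitz in each of $p$ and $q$. Moreover, $\|\Phi(p,q,0)\|\le2\min(\|p\|,\|q\|)$.

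Fix $j$, and put $\eta=2^{-j}$ and $\rho=\eta^2/64$. Rows and columns with $a_g=0$ vanish. Group the remaining rows by two quantities:

- the integer $\kappa$ with $4^{\kappa-1}<a_g(u)\le4^\kappa$;
- a point $\tilde p$ nearest to $p_u$ in a fixed $\rho4^\kappa$-net of the ball of radius $4^\kappa$, chosen with at most $(3/\rho)^d$ points.

Group the columns by $(\kappa',\tilde q)$ in the same way. This divides the matrix into blocks. If $|\kappa-\kappa'|\ge j+2$, then (2) gives $\|\bar J_g\|\le\eta$ on the block, and we approximate it by zero.

On any other block, put $\sigma=2^{\kappa+\kappa'}$ and $f(z)=\Phi(\tilde p,\tilde q,\sigma z)/\sigma$. The map $f$ is $1$-Lipschitz with $\|f(0)\|\le2$, and

$$\|J_g/\sigma-f(Y_g/\sigma)\|\le2\rho(4^\kappa+4^{\kappa'})/\sigma\le4\rho\,2^{j+1}=\eta/8 .$$

The block $Y_g/\sigma$ arises from $\bar Y_g$ by scaling rows and columns by factors of at most one. It is therefore $(C,t-1)$-tame, with entries of norm at most $2$. Lemma 10 at accuracy $\eta/8$ gives an approximation of $J_g/\sigma$ within $\eta/4$. Rescaling rows and columns by factors of at most two gives an approximation of $\bar J_g$ within $\eta$, of norm at most $\exp(C(j+1)^t2^j)$.

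Each row and each column meets at most $b=(2j+3)(3/\rho)^d$ of these blocks. By (1), with indicator weights divided by $\sqrt b$, assembling the blocks multiplies the norm by at most $b$. Since $\log b\le C(j+1)$, the claim follows. ∎

*Proof of Theorem 6.* Apply Lemma 11 to $o$ with $2^{-j}\in(\varepsilon/4,\varepsilon/2]$. We obtain real vectors with

$$|\langle P_u,Q_v\rangle-\bar J_o(u,v)|\le\varepsilon/2,\qquad\|P_u\|\|Q_v\|\le\Gamma:=\exp\big(C\varepsilon^{-1}\log^{L+1}(1/\varepsilon)\big).$$

Let $\Pi$ have $R=\lceil8\Gamma^2/\varepsilon^2\rceil$ rows and independent $\mathcal N(0,1/R)$ entries. Then $\langle\Pi P_u,\Pi Q_v\rangle$ has mean $\langle P_u,Q_v\rangle$ and variance at most $2\Gamma^2/R\le\varepsilon^2/4$. Use the embeddings

$$\big(\sqrt{I(u)}\,\Pi P_u,\ s(u,\varnothing)-s(\varnothing,\varnothing),\ 1\big)\quad\text{and}\quad\big(\sqrt{I(v)}\,\Pi Q_v,\ 1,\ s(\varnothing,v)\big).$$

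Their dot product estimates $s(u,v)$ with mean squared error at most $\varepsilon^2I(u)I(v)/2$. ∎

### C.3 The lower bound

*Proof of Theorem 7.* In the model of Appendix B.2, take

$$\varphi_1(y)=\big((2\min(y_1,y_2)-y_2)/3,\ 0\big),\qquad\varphi_2(y)=|y_1|.$$

Both maps are $1$-Lipschitz ReLU networks, and $s(u,v)=\big|2|N(u)\cap N(v)|-\deg v\big|/3$.

**The graph** Let $q$ be the largest even integer not exceeding $1/(80\varepsilon)$, and take middle nodes $[q]\times\{1,2\}\times\{\pm1\}$. For each $x\in\{\pm1\}^{q\times2}$, add a node $u$ adjacent to all $(i,j,x_{ij})$. For each sequence $(j_i,\sigma_i)_{i\le q}$, add a node $v$ adjacent to all $(i,j_i,\sigma_i)$. There are $2\cdot4^q+4q$ nodes.

With $z_i(u,v)=\sigma_ix_{ij_i}$, we have $s(u,v)=|\sum_iz_i|/3$ and $I(u)+I(v)\le4q$. An $\varepsilon$-accurate scheme of dimension $R$ thus gives a random matrix $M$ of rank at most $R$, whose entries have root mean squared error at most $1/20$.

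**A low-degree approximation** Equip rows and columns with the uniform measure, and view matrices as integral operators. For a single coordinate, the kernel $\sigma x_j$ has operator norm $1/\sqrt2$. Its row and column spaces are orthogonal to the constants. Consequently, the kernels $z_U=\prod_{i\in U}z_i$ have operator norm $2^{-|U|/2}$, and distinct sets $U$ give orthogonal row spaces and orthogonal column spaces.

The vector $z(u,v)$ is uniform on $\{\pm1\}^q$. Let $f_M(\zeta)$ be the average of $M$ over the pairs with $z(u,v)=\zeta$. Its Fourier coefficient at $U$ is $\langle M,z_U\rangle$. By duality of the trace and operator norms, its part of degree greater than $p$ satisfies

$$\Big|\Big\langle M,\sum_{|U|>p}\Big(\prod_{i\in U}\zeta_i\Big)z_U\Big\rangle\Big|\le2^{-p/2}\|M\|_{\mathrm{tr}}\le2^{-p/2}\sqrt R\,\|M\|_{L^2}.$$

Now average over the randomness of the scheme. We have $\mathbb E\|M\|_{L^2}\le q$, and $\mathbb Ef_M(\zeta)$ is within $1/20$ of $|\sum_i\zeta_i|/3$. For $p=\lceil2\log_2(20q\sqrt R)\rceil$, the degree-$p$ truncation $f$ of $\mathbb Ef_M$ is therefore within $1/10$ of $|\sum_i\zeta_i|/3$ everywhere.

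**Reduction to majority** For odd $b$, we have $|b+1|-|b-1|=2\operatorname{sign}b$. Hence

$$\tfrac32\big(f(\zeta',1)-f(\zeta',-1)\big)$$

approximates the majority of $\zeta'\in\{\pm1\}^{q-1}$ within $3/10$. By Paturi (1992), every polynomial that approximates this majority pointwise within $1/3$ has degree $\Omega(q)$. Thus $p=\Omega(q)$, and

$$R\ge\frac{2^{p}}{800q^2}=\exp(\Omega(1/\varepsilon)).\qquad∎$$
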